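# Nearly Optimal Inapproximability of Maximum Inseparability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *maximum inseparability* problem asks which $k$ features to delete from $M$ labeled binary observations so that as many positive observations as possible can be paired with identical negative ones. It arises in the branching step of Eckstein and Goldberg's algorithm for maximum monomial agreement. They showed that it has no polynomial-time approximation scheme unless $\mathcal{NP}$ has randomized subexponential algorithms. We determine its approximability up to a factor of $(\log M)^{1/2+\epsilon}$. Enumeration achieves ratio $M/s$ for every constant $s$, and we prove that ratio $M/(\log M)^{1/2+\epsilon}$ is impossible under the randomized Almost-Exponential Time Hypothesis. The earlier reduction cannot give this bound, because its instances admit ratio $O(M/\log M)$. We also rule out ratio $M^{1-\epsilon}$ unless $\mathcal{NP}$ has deterministic subexponential algorithms, and some fixed power of $M$ unless $\mathcal P=\mathcal{NP}$.

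## 1 Problem Statement and Introduction

An instance of *maximum inseparability* consists of a matrix $A\in\{0,1\}^{M\times N}$, a partition of its rows into a positive set $\Omega^+$ and a negative set $\Omega^-$, and an integer $0\le k\le N$. Two rows are *inseparable* with respect to $E\subseteq\{1,\dots,N\}$ if they agree in every column outside $E$. If $V_1,V_2,\dots$ are the classes of this equivalence relation, the *inseparability* of $E$ is

$$\hat\phi(E)=\sum_i\min\{|V_i\cap\Omega^+|,\ |V_i\cap\Omega^-|\}. \tag{1}$$

Equivalently, $\hat\phi(E)$ is the largest number of disjoint inseparable pairs in $\Omega^+\times\Omega^-$. We seek $\mathrm{OPT}=\max_{|E|=k}\hat\phi(E)$, which is at most $M/2$. An algorithm has *ratio* $\rho(M)$ if it returns a set $E$ of size $k$ with $\hat\phi(E)\ge \mathrm{OPT}/\rho(M)$. We write $\log$ for the base-2 logarithm.

Eckstein and Goldberg [7] introduced this problem as part of a branch-and-bound method for maximum monomial agreement. Their upper bound for the monomials that avoid the features in $E$ is

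$$b(\emptyset,\emptyset,E)=\max\{|\Omega^+|,|\Omega^-|\}-\hat\phi(E), \tag{2}$$

so it is natural to branch on a set of high inseparability. Their formulation also allows weights and previously fixed features. Our lower bounds carry over to it, since (1) is a special case.

Theorems 2.4 and 2.5 of [7] state that maximum inseparability is $\mathcal{NP}$-hard, and that it has no polynomial-time approximation scheme unless $\mathcal{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon})$. The proof encodes densest $k$-subgraph, with edges as positive rows and zero vectors as negative rows, and applies a theorem of Khot [9]. Later hardness results pass through the same reduction. These include Manurangsi's almost-polynomial factor for densest $k$-subgraph [11], and results for densest $k$-subhypergraph (see [5]). However, when all negative rows are equal there is an algorithm of ratio $O(M/\log M)$. No hardness result for either problem can take that reduction past this ratio.

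Our main result, Theorem 2.7, does go past it. We use the randomized form of a hypothesis proposed by Manurangsi [11], stated in terms of clauses.

**Hypothesis 1.1 (randomized Almost-ETH).** *For no $\alpha<1$ does a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $2^{O(m^\alpha)}$.*

We do not assume the Exponential Time Hypothesis itself. As reported in [11], it has been refuted by an algorithm with running time $2^{O(n\log\log n/\sqrt{\log n})}$ on $n$ variables. That running time is consistent with Hypothesis 1.1.

Under Hypothesis 1.1, we show that no polynomial-time algorithm distinguishes

$$\mathrm{OPT}\ge M/2-M^{1/2+\epsilon}\qquad\text{from}\qquad \mathrm{OPT}\le(\log M)^{1/2+\epsilon},$$

even when $|\Omega^+|=|\Omega^-|$. In the first case, some choice of $E$ lowers the bound (2) from $M/2$ to about $\sqrt M$. In the second, every choice leaves it within about $\sqrt{\log M}$ of $M/2$. Whether some ratio $o(M)$ is achievable remains open. Hypothesis 1.1 is stronger than the assumption in [7], so in Section 3 we also improve their theorem under weaker assumptions than theirs.

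The proof draws positive and negative rows from the same distribution, and makes each column a linear function over $\mathbb F_2$. The value of $E$ is then governed by the rank of the surviving columns. Choosing many vectors of small rank is a finite-field form of robust subspace recovery [8]. We need instances with a large gap in rank, few vectors, and an optimal rank smaller than the size of the original formula.

To construct them, we use the birthday repetition method of Aaronson, Impagliazzo and Moshkovitz [1]. The closest earlier work concerns densest $k$-subgraph. Braverman, Ko, Rubinstein and Weinstein [3] use partial assignments of length about $\sqrt m$ and an entropy argument, and obtain a gap close to 1. Manurangsi [11] obtains large gaps with length about $m^{3/4}$, and observes that large bicliques obstruct such gaps over non-Boolean alphabets. We obtain an arbitrary constant gap at length about $\sqrt m$ by testing four partial assignments at a time. We then sample the partial assignments, as Chalermsook *et al.* [4] do in the parameterized setting. Our analysis of the sample is a simple container argument; see [2] for the use of containers in sampling dense graphs.

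## 2 The approximation threshold

### 2.1 Two simple algorithms

We begin with the upper bounds against which the main theorem should be measured.

**Theorem 2.1.** *(a) For each fixed integer $s\ge1$, there is a polynomial-time algorithm of ratio $\max\{1,M/(2s)\}$. (b) On instances whose negative rows are all equal, there is a polynomial-time algorithm of ratio $O(M/\log M)$.*

*Proof.* A family of pairs of rows can be made inseparable exactly when there are at most $k$ columns in which some pair differs. For (a), test every family of at most $s$ disjoint pairs in $\Omega^+\times\Omega^-$. This yields a set of value at least $\min\{s,\mathrm{OPT}\}$, and $\mathrm{OPT}\le M/2$.

For (b), split $\Omega^+$ into $G=O(M/\log M)$ groups of size at most $\lceil\log M\rceil$. For every subset of every group, test whether its rows can all be made inseparable from the common negative row, and keep the best resulting set $E$. Some group contains at least $\mathrm{OPT}/G$ of the positive rows paired by an optimal solution, so the value obtained is at least $\mathrm{OPT}/G$. □

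### 2.2 From rank to inseparability

Suppose we are given vectors $v_1,\dots,v_N\in\mathbb F_2^D$ and positive integers $c$, $d$ and $r\le N$. Put $P=2^{cd}$ and $M=2P$. Choose $x_1,\dots,x_M\in\mathbb F_2^D$ independently and uniformly, and define

$$A_{ij}=\langle x_i,v_j\rangle,\qquad \Omega^+=\{1,\dots,P\},\qquad \Omega^-=\{P+1,\dots,M\},\qquad k=N-r. \tag{3}$$

**Theorem 2.2.** *The instance (3) has the following properties.*

*(a) If some $r$ of the vectors have rank at most $d$, then $\mathrm{OPT}\ge M/2-M^{1/2+1/c}$ with probability at least $1-2^{-d/2}$.*

*(b) If every $r$ of the vectors have rank at least $(2c+1)d$, then $\mathrm{OPT}\le\lceil(2c+1)\log N\rceil$ with probability at least $1-2^{-d}$.*

*Proof.* (a) Let $E$ be the complement of a set of $r$ columns whose vectors have rank $d'\le d$. On these columns, the rows are independent and uniform over a set of $2^{d'}$ patterns. Let $n_z^+$ and $n_z^-$ count the positive and negative rows with pattern $z$. Then

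$$P-\hat\phi(E)=\tfrac12\sum_z|n_z^+-n_z^-|.$$

Each difference $n_z^+-n_z^-$ has mean zero and variance at most $2P\,2^{-d'}$. Hence

$$\mathbb E\,[P-\hat\phi(E)]\le\tfrac12\,2^{d'}\sqrt{2P\,2^{-d'}}\le\sqrt{2^dP}.$$

By Markov's inequality, with probability at least $1-2^{-d/2}$ we have $P-\hat\phi(E)\le2^d\sqrt P\le M^{1/2+1/c}$.

(b) Put $h=(2c+1)d$ and $t=\lceil(2c+1)\log N\rceil+1$. If $\mathrm{OPT}\ge t$, then there are $h$ columns with linearly independent vectors, and $t$ disjoint pairs in $\Omega^+\times\Omega^-$ that each agree on these columns. There are at most $N^hP^{2t}$ choices of columns and pairs. Because the pairs are disjoint, a fixed choice has this property with probability $2^{-ht}$. The total probability is at most

$$N^hP^{2t}2^{-ht}=2^{d((2c+1)\log N-t)}\le2^{-d}.\qquad\square$$

Since $\log M=\Theta(d)$, we now need a hard rank problem in which $\log N$ is much smaller than $d$.

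### 2.3 Compatible words

We use Dinur's PCP theorem [6] in the following form; see also [11, Theorem 6]. There are a constant $\gamma_0\in(0,1)$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas $\psi$ with $n\le m(\log m)^{O(1)}$ clauses. Every variable occurs a bounded number of times in $\psi$. If the input is satisfiable, so is $\psi$. Otherwise, no assignment satisfies more than $(1-\gamma_0)n$ clauses of $\psi$, and we call $\psi$ *far from satisfiable*. By taking disjoint copies and repeating literals, we may assume that $n\ge m$ and that every clause has exactly three literal occurrences.

Let $\Sigma$ be the set of these $3n$ occurrences, which we call *letters*. As in the classical reduction to independent set, two distinct letters *conflict* if they lie in the same clause or are complementary literals. If $\psi$ is satisfiable, there is a conflict-free set of $n$ letters.

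Put $\delta=\gamma_0/30$. For $W,W'\subseteq\Sigma$, let $\nu(W,W')$ be the largest size of a family of conflicting pairs $(a,a')\in W\times W'$ with distinct first entries and distinct second entries.

**Lemma 2.3.** *Suppose $\psi$ is far from satisfiable, and $W_1,\dots,W_4\subseteq\Sigma$ each have size at least $(1-4\delta)n$. Then $\nu(W_i,W_j)\ge\delta n$ for some $i<j$.*

*Proof.* Suppose not. For each $i<j$, take a maximum family of pairs, and delete its first entries from $W_i$ and its second entries from $W_j$. The remaining sets $W_i'$ have size at least $(1-7\delta)n$. By maximality, no letter of $W_i'$ conflicts with a letter of $W_j'$ when $i\ne j$.

If two or more of these sets meet a clause, then they meet it in the same single letter. A clause therefore contributes at most 3 to $\sum_i|W_i'|$, unless all four sets share one of its letters, in which case it contributes 4. The number of clauses of the latter kind is at least

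$$4(1-7\delta)n-3n=(1-28\delta)n>(1-\gamma_0)n.$$

Their shared letters lie in $W_1'\cap W_2'$, so no two are complementary. One assignment thus satisfies all these clauses, a contradiction. □

A *word* is an element of $\Sigma^\ell$, where $\ell$ is chosen below. Two words are *compatible* if no letter of one conflicts with a letter of the other. A quadruple of words is compatible if all six of its pairs are. For nonempty sets or lists of words $B_1,\dots,B_4$, let $\operatorname{dens}(B_1,\dots,B_4)$ be the fraction of compatible quadruples in $B_1\times\dots\times B_4$. A set of words is *large* if its size is at least $((1-\delta)n)^\ell$, and *small* otherwise.

**Lemma 2.4.** *For every $\eta>0$ there is a constant $C$ such that the following holds for $\ell=\lceil C\sqrt n\rceil$ and all sufficiently large $n$. If $\psi$ is far from satisfiable and $B_1,\dots,B_4$ are large, then $\operatorname{dens}(B_1,\dots,B_4)\le\eta$.*

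*Proof.* Fix $\theta\in(0,1)$ with $3\theta\le\delta$ and $3\theta\ln(1/\theta)\le\delta$. Draw one word uniformly from each of the four sets, independently. For such a word $X$, drawn from $B$, let $p_i$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. Define a measure on $\Sigma$ and a set of letters by

$$\lambda_X=\sum_{i=1}^{\ell}p_i,\qquad W(X)=\{a\in\Sigma\mid\lambda_X(a)\ge\theta\ell/n\}.$$

Both depend on $X$. All $o(1)$ terms below are uniform over the choice of the four sets.

*Step 1: with probability $1-o(1)$, we have $|W(X)|\ge(1-4\delta)n$.*

Let $H$ denote entropy in natural units. For every outcome, $\sum_i\ln(1/p_i(X_i))=\ln|B|$. The variables $\ln(1/p_i(X_i))-H(p_i)$ are martingale differences, with conditional variance at most

$$\sum_a p_i(a)\ln^2(1/p_i(a))\le2\ln^2(3n).$$

To see this bound, separate the letters of probability at least $1/(3n)$ from the others, and use that $x\ln^2(1/x)$ is increasing on $(0,e^{-2})$.

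By Chebyshev's inequality, $\sum_iH(p_i)\ge\ln|B|-\delta\ell$ except with probability at most $2\ln^2(3n)/(\delta^2\ell)=o(1)$. When this inequality holds, concavity shows that $\bar p=\lambda_X/\ell$ satisfies

$$H(\bar p)\ge\ln((1-\delta)n)-\delta. \tag{4}$$

Let $z(a)=1$ on $W(X)$ and $z(a)=\theta$ elsewhere. Jensen's inequality gives $\sum_a\bar p(a)\ln(z(a)/\bar p(a))\le\ln\sum_az(a)$. Since $\bar p(\Sigma\setminus W(X))\le3\theta$, it follows that

$$H(\bar p)\le\ln(|W(X)|+3\theta n)+3\theta\ln(1/\theta)\le\ln(|W(X)|+\delta n)+\delta. \tag{5}$$

Together, (4) and (5) give $|W(X)|\ge(1-\delta)e^{-2\delta}n-\delta n\ge(1-4\delta)n$.

For the next two steps, let $X$ and $Y$ be two of the four words. Let $\Gamma(Y)$ be the set of letters that conflict with some letter of $Y$, and use the same notation for prefixes of $Y$. Put $y=\delta\theta^2C^2/4$.

*Step 2: except with probability $o(1)$, if $\nu(W(X),W(Y))\ge\delta n$ then $\lambda_X(\Gamma(Y))\ge y$.*

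Condition on $X$, and let $p_j'$ be the conditional distribution of $Y_j$ given $Y_1,\dots,Y_{j-1}$. Let $G_j$ be the set of letters that conflict with some member of $W(X)\setminus\Gamma(Y_1,\dots,Y_{j-1})$. Let $Z_j$ be the indicator of $Y_j\in G_j$. Each $j$ with $Z_j=1$ adds a new member of $W(X)$ to $\Gamma$, so

$$|W(X)\cap\Gamma(Y)|\ge\sum_jZ_j.$$

The variables $Z_j-p_j'(G_j)$ are martingale differences of variance at most $1/4$. Hence, except with probability $O(1/\ell)$,

$$\sum_jZ_j\ge\sum_jp_j'(G_j)-\delta\theta\ell/4. \tag{6}$$

Assume (6) and $\nu(W(X),W(Y))\ge\delta n$. We claim that

$$|W(X)\cap\Gamma(Y)|\ge\delta\theta\ell/4. \tag{7}$$

If the left side is at least $\delta n/2$, this follows from $\ell\le n$. Otherwise, at least $\delta n/2$ of the pairs $(a,a')$ in a maximum family have $a\notin\Gamma(Y)$. Their second entries are distinct, lie in $W(Y)$, and belong to every $G_j$. Therefore

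$$\sum_jp_j'(G_j)\ge\frac{\delta n}{2}\cdot\frac{\theta\ell}{n}=\frac{\delta\theta\ell}{2},$$

and (6) gives (7). By (7) and the definition of $W(X)$, we have $\lambda_X(\Gamma(Y))\ge\delta\theta^2\ell^2/(4n)\ge y$.

*Step 3: the probability that $X$ and $Y$ are compatible and $\lambda_X(\Gamma(Y))\ge y$ is at most $1/y$.*

Condition on $Y$. Let $\tau$ be the first $i$ with $X_i\in\Gamma(Y)$, or $\infty$ if there is none. Then

$$\mathbb E\sum_{i=1}^{\ell}\mathbf 1[\tau\ge i]\,p_i(\Gamma(Y))=\sum_{i=1}^\ell\Pr[\tau=i]\le1.$$

If $X$ and $Y$ are compatible, then $\tau=\infty$ and the sum inside the expectation equals $\lambda_X(\Gamma(Y))$. The claim follows from Markov's inequality.

We now combine the steps. By Step 1, Lemma 2.3 and Step 2, with probability $1-o(1)$ one of the six pairs of words satisfies $\lambda_X(\Gamma(Y))\ge y$. By Step 3, the quadruple is therefore compatible with probability at most $6/y+o(1)$. It suffices to choose $C$ so that $6/y\le\eta/2$. □

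### 2.4 Sampling the words

A satisfying assignment supplies $n^\ell$ mutually compatible words. This is too many for (3), whose size is exponential in $d$. We show that Lemma 2.4 remains true in a sample where the assignment supplies fewer than $m$ words.

Fix $\alpha\in(1/2,1)$ and $\eta\in(0,1/13)$, and take $\ell$ from Lemma 2.4. Put

$$\kappa=\lceil m^\alpha\rceil,\qquad R=2\kappa\,3^\ell.$$

Note that $\ell\ln^2n=o(\kappa)$. Let $L_1,\dots,L_4$ be independent lists, each consisting of $R$ independent uniform words. Different positions count as different entries, even if they hold the same word.

**Lemma 2.5.** *If $\psi$ is far from satisfiable, then with probability $1-o(1)$, all sublists $U_j\subseteq L_j$ with at least $\kappa$ entries each satisfy $\operatorname{dens}(U_1,\dots,U_4)\le13\eta$.*

*Proof.* Put $q=\lceil\eta^{-2}\ell\ln(3n)\rceil$. A sequence of $q$ triples of words and an integer $h\in\{0,\dots,q\}$ define a *container*: the set of words that form a compatible quadruple with more than $h$ of the triples. The family of containers does not depend on the lists, and its size is at most

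$$(q+1)(3n)^{3\ell q}=\exp(O(\ell^2\ln^2n)).$$

A uniform word lies in a given small container with probability less than $\mu=((1-\delta)/3)^\ell$. For large $n$, the probability that this container holds at least $\eta\kappa$ entries of $L_j$ is at most

$$\left(\frac{eR\mu}{\eta\kappa}\right)^{\eta\kappa}=\left(\frac{2e}{\eta}(1-\delta)^\ell\right)^{\eta\kappa}=\exp(-\Omega(\ell\kappa)).$$

Since $\ell\ln^2n=o(\kappa)$, with probability $1-o(1)$ every small container holds fewer than $\eta\kappa$ entries of each list. Fix lists with this property.

Put $\eta_j=(1+3j)\eta$. We prove by induction on $j=0,\dots,4$ that

$$\operatorname{dens}(U_1,\dots,U_j,B_{j+1},\dots,B_4)\le\eta_j \tag{8}$$

for all sublists $U_i\subseteq L_i$ with at least $\kappa$ entries and all large sets $B_i$. The case $j=0$ is Lemma 2.4, and the case $j=4$ is our assertion.

Let $j\ge1$. For a word $x$, let $f(x)$ be the probability that $x$ forms a compatible quadruple with a uniform triple from

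$$U_1\times\dots\times U_{j-1}\times B_{j+1}\times\dots\times B_4.$$

The set $\{x\mid f(x)>\eta_{j-1}\}$ is small, since otherwise taking it as $B_j$ would contradict the induction hypothesis.

Estimate $f$ using $q$ independent triples. By Hoeffding's inequality, the estimate errs by more than $\eta$ on some word with probability at most $2(3n)^\ell e^{-2\eta^2q}<1$. We can therefore fix $q$ triples whose estimate $\hat f$ satisfies $|\hat f-f|\le\eta$ everywhere.

The set $K=\{x\mid\hat f(x)>\eta_{j-1}+\eta\}$ is a container. It is small, because $f>\eta_{j-1}$ on it. Thus $K$ holds at most an $\eta$ fraction of the entries of $U_j$. Outside $K$ we have $f\le\eta_{j-1}+2\eta$. The average of $f$ over $U_j$ is consequently at most $\eta_{j-1}+3\eta$, which is (8). □

**Theorem 2.6.** *Fix $\alpha\in(1/2,1)$ and an integer $g\ge1$. There is a randomized algorithm that maps a 3CNF formula with $m$ clauses to vectors $v_1,\dots,v_N$ over $\mathbb F_2$ and integers $r\le N$ and $d=4\lceil m^\alpha\rceil$. Both $N$ and the running time are at most $2^{\sqrt m(\log m)^{O(1)}}$. With probability $1-o(1)$:*

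*(a) if the formula is satisfiable, some $r$ of the vectors have rank at most $d$;*

*(b) if it is unsatisfiable, every $r$ of the vectors have rank at least $gd$.*

*Proof.* Construct $\psi$ and the four lists, with $\eta=1/(13(16g)^4)$. Use one coordinate for each of the $4R$ entries. Output the incidence vectors of the compatible quadruples in $L_1\times\dots\times L_4$, and put $r=\kappa^4$. If there are fewer than $r$ such quadruples, output $r$ distinct unit vectors instead. Since $N\le R^4=2^{O(\sqrt n)}$, the size and time bounds hold.

(a) Let $I$ be a conflict-free set of $n$ letters. A uniform word lies in $I^\ell$ with probability $3^{-\ell}$, so the number of such entries in each list is binomial with mean $2\kappa$. With probability $1-o(1)$, each list has at least $\kappa$ of them. Choose $\kappa$ from each list. All $r$ quadruples of chosen entries are compatible, and their vectors are supported on $4\kappa=d$ coordinates.

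(b) If unit vectors were output, their rank is $\kappa^4\ge gd$ for large $m$. Otherwise, assume the conclusion of Lemma 2.5, and consider any $r$ compatible quadruples. Suppose they use $s$ entries in total. In each list, take the entries used and, if necessary, add others to reach $\kappa$. The four resulting sublists have between $\kappa$ and $\max\{s,\kappa\}$ entries each. Hence

$$\kappa^4\le13\eta\,\max\{s,\kappa\}^4,$$

which gives $s\ge16g\kappa$. The supports of a basis chosen from the $r$ vectors cover all $s$ coordinates, and each support has size four. The rank is therefore at least $s/4\ge gd$. □

### 2.5 The main theorem

**Theorem 2.7.** *Assume Hypothesis 1.1, and let $0<\epsilon<1/2$. No bounded-error randomized polynomial-time algorithm distinguishes instances of maximum inseparability with*

$$\mathrm{OPT}\ge M/2-M^{1/2+\epsilon}$$

*from those with*

$$\mathrm{OPT}\le(\log M)^{1/2+\epsilon},$$

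*even when $|\Omega^+|=|\Omega^-|$ and $N\le M$. Moreover, no such algorithm has ratio $M/(\log M)^{1/2+\epsilon}$.*

*Proof.* Choose an integer $c\ge1/\epsilon$, and choose $\alpha\in(1/2,1)$ with $1/(2\alpha)<1/2+\epsilon$. Given a formula with $m$ clauses, apply Theorem 2.6 with $g=2c+1$, and then form the instance (3). We have $\log M=cd+1=\Theta(m^\alpha)$. Thus $N\le M$ for large $m$, and the construction takes time $2^{O(m^\alpha)}$.

By Theorem 2.2, the following holds with probability $1-o(1)$. If the formula is satisfiable, then $\mathrm{OPT}\ge M/2-M^{1/2+\epsilon}$. If it is unsatisfiable, then

$$\mathrm{OPT}=O(\log N)\le(\log M)^{1/(2\alpha)}(\log\log M)^{O(1)},$$

which is at most $(\log M)^{1/2+\epsilon}$ for large $m$. A polynomial-time distinguisher would therefore decide 3SAT in randomized time $2^{O(m^\alpha)}$, contrary to Hypothesis 1.1.

For the last assertion, use the gap just proved with $\epsilon/2$ in place of $\epsilon$. On instances of the first kind, an algorithm of ratio $M/(\log M)^{1/2+\epsilon}$ returns a set of value at least $(1/2-o(1))(\log M)^{1/2+\epsilon}$. For large $M$ this exceeds $(\log M)^{1/2+\epsilon/2}$. Since $\hat\phi$ can be evaluated in polynomial time, the algorithm would distinguish the two cases. □

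The same proof gives a tradeoff. Suppose only that 3SAT has no randomized $2^{O(m^\alpha)}$-time algorithm for one fixed $\alpha\in(1/2,1)$. Then ratio $M/(\log M)^{1/(2\alpha)+\epsilon}$ is impossible for every $\epsilon>0$. For small $\epsilon$, this already separates the general problem from the special case in Theorem 2.1(b).

## 3 Weaker complexity assumptions

The two results of this section combine known gap problems with Zuckerman's method of amplification by extractors [12]. They give smaller factors than Theorem 2.7, but each strengthens Theorem 2.5 of [7] in both its assumption and its conclusion.

Zuckerman proves that for all $\xi,\zeta\in(0,1)$ there are a constant $c_0$ and polynomial-time maps

$$\{0,1\}^s\times\{1,\dots,\Delta\}\to\{0,1\}^{s'},\qquad \Delta\le c_0s,\quad s'\ge\xi s/2,$$

with the following property. If the first argument has min-entropy at least $\xi s$, and the second is independent and uniform, then the output is within statistical distance $\zeta$ of uniform.

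Given a large integer $u$, take $s=\lceil(2/\xi)\log u\rceil$ and reduce the output modulo $u$. Call the resulting map $\sigma(x,i)\in\mathbb Z_u$. Since $2^{s'}\ge u$, a set $Z\subseteq\mathbb Z_u$ of density $\mu$ has a preimage in $\{0,1\}^{s'}$ of density between $\mu/2$ and $2\mu$. It follows that each of the inequalities

$$\Pr_i[\sigma(x,i)\in Z]>2\mu+\zeta,\qquad \Pr_i[\sigma(x,i)\in Z]<\mu/2-\zeta \tag{9}$$

holds for fewer than $2^{\xi s}$ strings $x$. Otherwise, the uniform distribution on those strings would violate the extractor property.

We also use a theorem of Khot and Saket [10]. Fix $\gamma>0$. The input is a bipartite graph with sides $U$ and $V$, together with a constant $\beta>0$, and $\Gamma(T)$ now denotes the neighborhood of $T\subseteq V$. Unless $\mathcal{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{n^\epsilon})$, no polynomial-time algorithm distinguishes the following cases:

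- Some $T$ with $|T|\ge\beta|V|$ has $|\Gamma(T)|\le\gamma|U|$.
- Every $T$ with $|T|\ge\beta|V|$ has $|\Gamma(T)|\ge(1-\gamma)|U|$.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$, maximum inseparability has no deterministic polynomial-time algorithm of ratio $M^{1-\epsilon}$, unless $\mathcal{NP}\subseteq\bigcap_{\epsilon'>0}\mathrm{DTIME}(2^{n^{\epsilon'}})$.*

*Proof.* Put $\xi=\epsilon/5$ and $\zeta=1/4$. Choose $\gamma\in(0,1/8]$ with $c_0H_2(\gamma)\le\xi$, where $H_2$ is the binary entropy function. Take an instance of the problem of Khot and Saket, and identify $U$ with $\mathbb Z_u$. By replicating the vertices of $U$, we may assume that $u$ is large.

The columns are the vertices of $V$, and $k=|V|-\lceil\beta|V|\rceil$. Create one positive row for each triple $(x,h,I)$, where $x\in\{0,1\}^s$, $h\in\mathbb Z_u$, and $I\subseteq\{1,\dots,\Delta\}$ has size at most $\gamma\Delta$. This row has a 1 in column $v$ exactly when $v$ has a neighbor in

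$$Q(x,h,I)=\{\sigma(x,i)+h\mid i\notin I\}.$$

Add equally many negative rows, all zero. There are at most $2^{H_2(\gamma)\Delta}\le2^{\xi s}$ sets $I$, and $u\le2^{\xi s/2}$. Thus $M\le2^{(1+2\xi)s}$, and the construction takes polynomial time. If $T$ is the set of surviving columns, the inseparability equals the number of triples with $Q(x,h,I)\cap\Gamma(T)=\emptyset$.

In the first case, choose $T$ of size $\lceil\beta|V|\rceil$ with $|\Gamma(T)|\le\gamma u$. For every $x$, averaging gives a shift $h$ for which at most $\gamma\Delta$ indices satisfy $\sigma(x,i)+h\in\Gamma(T)$. Taking these indices as $I$ shows that $\mathrm{OPT}\ge2^s$.

In the second case, fix any surviving set $T$ and any shift $h$. The set $Z=(U\setminus\Gamma(T))-h$ has density at most $\gamma$. If $(x,h,I)$ is counted, then $\Pr_i[\sigma(x,i)\in Z]\ge1-\gamma>2\gamma+\zeta$. By (9), fewer than $2^{\xi s}$ strings $x$ qualify. Summing over $h$ and $I$ gives $\mathrm{OPT}<2^{3\xi s}$.

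Finally, $M^{1-\epsilon}\le2^{(1+2\xi)(1-5\xi)s}\le2^{(1-3\xi)s}$, so an algorithm of that ratio distinguishes the two cases. □

**Theorem 3.2.** *There is a constant $c_1>0$ such that approximating maximum inseparability within ratio $M^{c_1}$ is $\mathcal{NP}$-hard.*

*Proof.* Consider the conflict graph on $\Sigma$ from Section 2.3, and put $k=2n$. The graph has $u=\Theta(n)$ edges, because variables occur a bounded number of times. If $\psi$ is satisfiable, then $k$ vertices cover every edge.

If $\psi$ is far from satisfiable, every conflict-free set has size at most $(1-\gamma_0)n$. Any $n$ vertices then span at least $\gamma_0n$ edges, since removing one endpoint of each spanned edge leaves a conflict-free set. Thus any set of at most $k$ vertices leaves at least a fraction $\gamma_1$ of the edges uncovered, for a constant $\gamma_1\in(0,1)$.

Identify the edges with $\mathbb Z_u$, and take $\sigma$ with $\xi=1/2$ and $\zeta=\gamma_1/4$. Start with one column for each letter. For each $x\in\{0,1\}^s$, create a block of rows. It contains one positive row, which is zero, and $2^\Delta$ negative rows. Each negative row is the indicator of a set obtained by choosing one endpoint from each of the edges $\sigma(x,1),\dots,\sigma(x,\Delta)$. Then append $k+1$ copies of the string $x$ to every row of the block.

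Rows in different blocks differ in more than $k$ columns, so they are never inseparable. Block $x$ contributes 1 to $\hat\phi(E)$ if the letters in $E$ cover all its $\Delta$ edges, and 0 otherwise. Hence $\mathrm{OPT}=2^s$ when $\psi$ is satisfiable. When $\psi$ is far from satisfiable, the second inequality of (9), applied to the uncovered edges, gives $\mathrm{OPT}<2^{s/2}$.

We have $M=2^s(2^\Delta+1)\le2^{(c_0+2)s}$ and $s=O(\log n)$. The reduction therefore takes polynomial time, and the theorem holds with $c_1=1/(2c_0+4)$. □
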